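# Learning to Link Noisy Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of learning a linkage rule and a metric from examples is governed by the size of the execution tree, which records every sequence of merges that some parameter setting produces. For mixtures of average and complete linkage this tree is small in experiments, but the known bound for point data is exponential. We show that if the $n$ points are independently perturbed by noise of inverse polynomial size, then with high probability the tree has size $n^{O(L\log n)}$. This holds jointly over all such mixtures and all convex combinations of $L$ Euclidean or cosine distances, even in constant dimension. It yields exact algorithm selection in quasi-polynomial time for fixed $L$, and sample complexity and regret bounds that are polylogarithmic in $n$. The bound follows from a theorem for all distances that satisfy a regularity condition, and we show that the exponent $\log n$ in that theorem is optimal. The reason is that average linkage can carry out a form of Karmarkar–Karp differencing on the noise in its own input.

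## 1 Introduction

**Overview.** Balcan, Dick and Lang (2020) proposed learning both ingredients of a linkage-based clustering algorithm from sample instances: the distance between points, and the merge function that extends it to clusters. Their procedures enumerate the *execution tree* of each instance, so they are fast exactly when that tree is small. For mixtures of single and complete linkage it always has polynomial size. Once average linkage is included, a comparison depends on whole clusters, and their bounds become exponential in $n$ for the tree and linear in $n$ for the sample size. Yet in all of their experiments, mixing average with complete linkage produced *fewer* discontinuities than mixing single with complete linkage. On MNIST instances with 1000 points it produced 282 on average. They describe this as surprising.

A natural explanation is that data points are noisy. There are two obstacles to proving this. First, $n$ noisy points in the plane supply only $2n$ random numbers for $\binom n2$ distances, so a distance cannot be varied on its own. Second, the algorithm forms its clusters after seeing the noise, so it might assemble clusters in which the noise cancels. We show that such cancellation can occur, and we determine how far it can go.

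**Our Results.** We allow any independent feature vectors with bounded densities, such as adversarial points with a small amount of added noise. In this summary, the dimension, the density bound, the inverse accuracy and the inverse failure probability are polynomial in $n$.

Our first contribution is an upper bound (Theorems 1 and 2). Over all mixtures of average and complete linkage and all combinations of $L$ Euclidean or cosine distances, only $n^{O(L\log n)}$ merge sequences occur. For any fixed parameter, every merge wins by a margin of $n^{-O(\log n)}$. It follows that $O(L\log^2 n/\epsilon^2)$ sample instances suffice for learning, and that for fixed $L$ the empirically best parameter can be found in quasi-polynomial time (Theorem 3).

The proof counts approximate executions. A charging argument shows that any $k$ near ties in an execution contain $\Omega(k)$ that can be broken one after another, each by moving a single point. As a result, shrinking the tolerance by a polynomial factor reduces the expected number of approximate executions to about its sixth root. After $O(\log n)$ rounds, only one remains.

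Our second contribution is a matching lower bound for the general theorem (Theorem 4). We give two regular metrics for which average linkage outputs $n^{\Omega(\log n)}$ different trees as their mixing weight varies, although every point is perturbed. Each metric is the sum of a noiseless metric and a tree metric on a noisy feature. We do not know whether the bound can be made polynomial for Euclidean or cosine distances in particular.

**Related work.** The learning framework is due to Gupta and Roughgarden (2017). Balcan, Nagarajan, Vitercik and White (2017) proved pseudo-dimension bounds of $\Theta(\log n)$ for interpolations of single and complete linkage, and $\Theta(n)$ for the power-mean family, which contains average linkage. Balcan, Seiler and Sharma (2024) extended execution trees to several parameters. Their running times depend on the number of pieces, which is the kind of quantity that we bound. Balcan, Dick and Pegden (2020) obtained regret bounds for mixing single and complete linkage on smoothed inputs, using the dispersion framework of Balcan, Dick and Vitercik (2018).

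The closest result is by Sharma (2026). If all $\binom n2$ distances are independent in $[1,2]$ with densities at most $\kappa$, then the power-mean hierarchy changes $O(\kappa n^5\sqrt{\log n})$ times in expectation as its one parameter varies. That proof changes one distance while fixing all the others, so it does not apply to distances computed from feature vectors. Theorem 4 shows that with one source of noise per point, a polynomial bound can actually fail.

Smoothed analysis was introduced by Spielman and Teng (2004), and our bounded-density model follows Beier and Vöcking (2006). Playing the rank of a system of near ties against a union bound is a standard idea; see Arthur, Manthey and Röglin (2011) and Etscheid and Röglin (2017). Our union bound ranges only over the executions that survived the previous scale. Erickson, van der Hoog and Miltzow (2020) bound smoothed precision in terms of the number of polynomials that an algorithm might test. Here the number of possible tests is exponential. Michel and Scott (2024) proved a superpolynomial smoothed lower bound for a local search method. Our lower bound borrows the idea of repeated differencing from Karmarkar and Karp (1982), also analyzed by Yakir (1996), and uniform dither from quantization theory (Schuchman, 1964).

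## 2 Clustering Algorithms on Noisy Points

An instance has points $1,\dots,n$, where $n\ge4$, with features $X=(X_1,\dots,X_n)$ and $X_u\in[0,1]^m$.

**Definition 1.** The features are *$\phi$-smooth* if the $X_u$ are independent and have densities $f_u$ such that, for every coordinate $\iota$,
$$\int \sup_{x_\iota} f_u(x)\,dx_{-\iota}\le\phi .$$

This holds if $f_u\le\phi$. It also holds if the coordinates are independent with densities at most $\phi$. For example, adversarial points with Gaussian noise of standard deviation $\sigma\le1$, conditioned to stay in the cube, have $\phi=O(1/\sigma)$ in every dimension.

The coordinates are divided into $L$ blocks, and the base distance $d_j(u,v)$ is a function of block $j$ of $X_u$ and $X_v$. We call $d_j$ *standard* if it is the Euclidean distance on at least two coordinates or the cosine distance on at least four. For $\beta$ in the simplex $\Delta_L$, let $d_\beta=\sum_j\beta_jd_j$. For a parameter $\theta=(\alpha,\beta)$ in a set $\Theta\subseteq[0,1]\times\Delta_L$, the algorithm repeatedly merges a pair of clusters with the least *score*
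$$D_\theta(A,B)=(1-\alpha)D_{\rm avg}(A,B;d_\beta)+\alpha D_{\max}(A,B;d_\beta)+R_\theta(A,B).$$
Here $D_{\rm avg}$ and $D_{\max}$ are the mean and the maximum of the distance over $A\times B$.

The *offset* $R_\theta$ is any symmetric function that does not depend on $X$ and is $\Lambda$-Lipschitz in $\theta$, where $\Lambda\ge1$. Distances between parameters are measured in $\ell_1$. The case $R=0$ is the family of Balcan, Dick and Lang with average and complete linkage as the base merge functions. An offset lets us add information that has no noise, such as an average edit distance.

A *merge sequence* is a list of $n-1$ merges leading from singletons to one cluster. It is *realized* if the algorithm performs it for some $\theta\in\Theta$ and some way of breaking ties.

**Theorem 1.** *Suppose that the features are $\phi$-smooth and the base distances are standard. Let $\delta\in(0,1)$ and $\Gamma=nm\phi\Lambda/\delta$.*

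*(a) There is a radius $r=\Gamma^{-O(\log n)}$ such that for each $\theta\in\Theta$, with probability at least $1-\delta$, all parameters within distance $r$ of $\theta$ produce one and the same merge sequence.*

*(b) With probability at least $1-\delta$, at most $\Gamma^{O(L\log n)}$ merge sequences are realized.*

All implied constants are absolute. In the rest of this section we isolate the property of the distances that is needed and state the main steps. Complete proofs are in Appendix A.

**Definition 2.** Fix $\theta$ and a step of a merge sequence that merges $A$ and $B$. A *comparison* at this step consists of a *rival* pair $\{C,E\}\ne\{A,B\}$ of current clusters and *witnesses* $(a,b)\in A\times B$ and $(c,e)\in C\times E$. We identify it with the function
$$g(X)=(1-\alpha)\big[D_{\rm avg}(A,B;d_\beta)-D_{\rm avg}(C,E;d_\beta)\big]+\alpha\big[d_\beta(a,b)-d_\beta(c,e)\big]+R_\theta(A,B)-R_\theta(C,E).$$
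It is *active* at $X$ if both witness pairs are farthest pairs under $d_\beta$. In that case $g(X)$ is the difference of the two scores.

**Definition 3.** A configuration $X$ is *$K$-regular* if the following conditions hold.

- **(R1)** Within $\ell_\infty$ distance $1/K$ of $X$, each $d_j(u,v)$ is twice continuously differentiable with values in $[0,K]$. The absolute values of its first partial derivatives sum to at most $K$, and so do those of its second partial derivatives.
- **(R2)** Take any $\theta\in\Theta$ and any comparison $g$ active at $X$, with merged pair $\{A,B\}$. Mark any $\min(4,|A|)$ points of $A$ and any $\min(4,|B|)$ points of $B$. Then $|\partial g(X)|\ge(1-\alpha)/K$ in some coordinate of some marked point.
- **(R3)** For any $\theta\in\Theta$ with $\alpha\ge1/2$ and any pairs $\{a,b\}\ne\{c,e\}$, we have $|\partial[d_\beta(a,b)-d_\beta(c,e)]|\ge1/K$ at $X$ in some coordinate of $a$.

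Condition (R2) concerns exponentially many comparisons. Nevertheless, it follows from polynomially many conditions of general position.

**Lemma 1.** *Under the hypotheses of Theorem 1, there is $K=\Gamma^{O(1)}$ such that $X$ is $K$-regular with probability at least $1-\delta/2$.*

Call a merge sequence an *$\eta$-sequence* for $\theta$ and $X$ if each of its merges has score within $\eta$ of the least score available at that step.

**Theorem 2.** *Suppose that the features are $\phi$-smooth, and allow arbitrary base distances. Let $K\ge\max(10,n,m,\phi,\Lambda)$ be an integer, and suppose that $X$ is $K$-regular with probability at least $1-\delta_0$.*

*(a) There is $\eta=K^{-O(\log n)}$ such that for each $\theta\in\Theta$, with probability at least $1-\delta_0-1/K$, there is exactly one $\eta$-sequence, and every parameter within distance $\eta/(4K)$ of $\theta$ produces it.*

*(b) With probability at least $1-\delta_0-1/K$, at most $K^{O(L\log n)}$ merge sequences are realized.*

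Regularity is preserved when $K$ increases, so Lemma 1 and Theorem 2 imply Theorem 1.

To prove Theorem 2, fix $\theta$ and put $P_0=K^{1300}$. We have not optimized this constant. Since (R2) weakens as $\alpha$ approaches 1, we use two regimes. In each we define numbers $P,\gamma$ and, for a comparison $g$ active at $X$, a function $\bar g$.

- *Main regime, $1-\alpha>1/P_0$.* Set $P=P_0^2$, $\gamma=1/(KP_0)$ and $\bar g=g$.
- *Near-complete regime, $1-\alpha\le1/P_0$.* Set $P=P_0$ and $\gamma=1/(2K)$. Obtain $\bar g$ from $g$ by freezing the two averages at their values at $X$.

In both regimes $\gamma P\ge P_0/(2K)$. The key structural property is that any list of comparisons contains a large triangular system.

**Lemma 2.** *Let $X$ be $K$-regular, and take $k$ comparisons active at $X$, at distinct steps of one merge sequence. We can select at least $k/64$ of them, and a pivot point for each, with two properties. For each selected $g$, we have $|\partial\bar g(X)|\ge\gamma$ in some coordinate of its pivot. Moreover, $\bar g$ does not depend on the pivot of any later selected comparison.*

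*Proof sketch.* The load of a point is the number of comparisons so far that involve it. Track the four smallest loads in each cluster. A comparison adds at most 16 to their total, while a merge removes at least the largest tracked load in the two clusters. So at most steps, all tracked points of the merged clusters have small load. By (R2), one of them can be the pivot. ∎

Next we pass through a sequence of scales. For $1/s$ an integer, divide $[0,1)^m$ into half-open *cells* of side $s$. A cell $q$ is *thin* for point $u$ if, for some coordinate $\iota$,
$$\Pr[X_u\in q]<K^{-7}\,s\int_{q_{-\iota}}\sup_{x_\iota}f_u(x)\,dx_{-\iota},$$
where $q_{-\iota}$ is the projection of $q$ onto the other coordinates. Let $I=\lceil\log_6(2n)\rceil$. Let $G$ be the set of $K$-regular configurations in $[0,1)^{nm}$ in which no point lies in a cell that is thin for it, at any of the side lengths $P_0^{-1},\dots,P_0^{-(2I+2)}$. The set $G$ does not depend on $\theta$.

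Put $s_i=P^{-i-1}$ and $\eta_i=2Ks_i$. A *level-$i$ cube* is a product of $n$ cells of side $s_i$. It *supports* a merge sequence if that sequence is an $\eta_i$-sequence at some point of $G$ in the cube. Define
$$Z_i=\sum_{Q\text{ of level }i}\Pr[X\in Q]\cdot\#\{\text{sequences supported by }Q\}.$$

**Lemma 3.** *For $0\le i\le I$ and every integer $k\ge1$,*
$$Z_{i+1}\le K^{2(k-1)}+K^{-13k}Z_i .$$
*Also, the probability that $X$ lies in $G$ and has two different $\eta_{i+1}$-sequences is at most $K^{-13}Z_i$.*

*Proof sketch.* Few sequences have fewer than $k$ near ties, because a sequence is determined by how it resolves them. A sequence with $k$ near ties was already supported at the coarser level. By Lemma 2, it survives on only a small fraction of the coarser cube. ∎

Balancing the two terms gives $Z_{i+1}\le1+\max(1,Z_i)^{1/6}$. Since $Z_0\le n^{2n}$, the count is polynomial after $I$ rounds, and Theorem 2 follows by covering $\Theta$ with small balls.

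**Extensions.** Theorem 2(a) also says something about a single clustering algorithm. An implementation that computes scores to within $\eta/2$ follows an $\eta$-sequence. So on smooth inputs with standard distances, $O(\log n\log\Gamma)$ bits of precision in the scores recover the exact average-linkage hierarchy with probability at least $1-\delta$.

## 3 Efficient Algorithm Selection

Call a distribution over instances *$\phi$-smooth* if it is generated in two stages. First, a target clustering, an offset and densities satisfying Definition 1 are drawn in any way. Then the features are drawn from those densities. This covers sampling points from class-conditional densities, as well as adding noise to an arbitrary application distribution.

Let $\Theta=[0,1]\times\Delta_L$, and break ties by a fixed order on pairs of clusters. The loss $\ell_\theta(S)\in[0,1]$ can be any function of the instance $S$ and the output tree, such as the Hamming distance from the target to the best pruning.

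**Theorem 3.** *Suppose that the base distances are standard, and put $H=nm\phi\Lambda$.*

*(a) For any $\phi$-smooth distribution, a sample of*
$$N=O\!\left(\frac{L\log n\,\log(H/\epsilon)+\log(1/\delta)}{\epsilon^2}\right)$$
*instances ensures, with probability at least $1-\delta$, that the empirical and expected losses differ by at most $\epsilon$ for every $\theta\in\Theta$.*

*(b) Let $R=0$. Given the base distances of $N$ instances from a $\phi$-smooth distribution, an exact minimizer of the empirical loss can be found with $(NH/\delta)^{O(L^2\log n)}$ arithmetic operations and loss evaluations, with probability at least $1-\delta$.*

*(c) Suppose that in each of $T$ rounds an adversary chooses a $\phi$-smooth distribution based on the earlier rounds, and the learner chooses a parameter before seeing an instance drawn from it. There is a learner whose expected regret against the best parameter in hindsight is $O\big(\sqrt{TL\log n\log(HT)}\big)$.*

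The proofs, given in Appendix B, are short once Theorem 1 is available. For a single base distance, part (b) needs no new algorithm. The depth-first procedure of Balcan, Dick and Lang uses $O(n^2)$ evaluations of the merge functions per edge of the execution tree, and the tree has at most $n$ edges per realized sequence. So the procedure used in their experiments has quasi-polynomial smoothed running time.

## 4 A Matching Lower Bound

It is natural to suspect that the $\log n$ rounds in the proof of Theorem 2 are an artifact. In fact they are necessary.

Give each point two real features $x_u$ and $y_u$. With $\varepsilon=1/(2n)$, define for $u\ne v$
$$d_1(u,v)=|x_u-x_v|+\varepsilon(x_u+x_v),\qquad d_2(u,v)=|y_u-y_v|+\varepsilon(y_u+y_v).$$
These are tree metrics: in $d_1$, point $u$ hangs from position $x_u$ of a line by an edge of length $\varepsilon x_u$. For a fixed metric $\rho$, we run average linkage on
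$$(1-\beta)(\rho+d_1)+\beta(\rho+d_2),\qquad\beta\in[0,1].$$
This is the metric learning problem of Balcan, Dick and Lang with two base metrics. In our notation, $\Theta=\{0\}\times\Delta_2$ and $R(A,B)=D_{\rm avg}(A,B;\rho)$.

**Theorem 4.** *For every sufficiently large $n$, there are a metric $\rho$ and $O(n^3)$-smooth features that are always $O(n^3)$-regular, such that with probability $1-o(1)$ average linkage outputs $n^{\Omega(\log n)}$ different cluster trees as $\beta$ varies.*

By Theorem 2, the number of trees on these instances is therefore $n^{\Theta(\log n)}$ with probability $1-o(1)$.

*Proof sketch.* Place two pools of clusters at different locations on the line, and use $\rho$ to forbid merges inside a pool. Greedy merging pairs the rightmost cluster of the left pool with the leftmost cluster of the right pool, and continues in sorted order. If the displacements in both pools are nearly uniformly distributed, they nearly cancel in each merged pair. We enforce uniformity by building random dither into $\rho$ and removing the extreme clusters. Each round shrinks the spread by a factor $n^{\Omega(1)}$ and keeps a constant fraction of the clusters. After $\Omega(\log n)$ rounds, the cancellation is so precise that it cannot survive a change of $n^{-\Theta(\log n)}$ in $\beta$. The full proof is in Appendix C. ∎

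## 5 Conclusion

Independent noise in the points brings the execution tree for average and complete linkage down to quasi-polynomial size, and it makes the sample complexity of learning polylogarithmic in $n$. For regular distances the exponent $\log n$ cannot be improved.

Our bounds hold with high probability rather than in expectation, and their constants are far too large to predict the counts seen in experiments. It remains open whether Euclidean distances without offsets admit a polynomial bound. Mixtures of average linkage with single linkage are also not covered.

## A Appendix for Clustering Algorithms on Noisy Points

### A.1 Regularity of Standard Distances

**Proof of Lemma 1.** For $\omega\in(0,1)$, consider the following event.

- Every coordinate of every point is at least $\omega$.
- In each Euclidean block, for any three points, the matrix with rows $(1,x_1,x_2)$ has determinant at least $\omega$ in absolute value.
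- In each cosine block, for any four points, the same holds for the matrix with rows $(x_1,x_2,x_3,x_4)$.

Let $M_0=1,M_1,M_2,\dots$ be the leading principal minors of one such matrix. The minor $M_i$ is affine in the $i$th diagonal entry with slope $M_{i-1}$, and this slope depends only on earlier points. By Definition 1, $\Pr[|M_i|<t|M_{i-1}|]\le2\phi t$ for $t\le1$. Taking $t=\omega^{1/4}$, the event fails with probability at most $nm\phi\omega+8mn^4\phi\omega^{1/4}$. This is at most $\delta/2$ for some $\omega=\Gamma^{-O(1)}$.

Assume that the event holds. Call a quantity *noticeable* if it is at least $(\omega/(nm))^{O(1)}$. In a Euclidean block, all distances and the sines of all angles of triangles are noticeable. In a cosine block, write $\hat u$ for the normalized feature vector of $u$. The norms before normalization lie in $[\omega,\sqrt m]$, all inner products $\langle\hat u,\hat v\rangle$ are at least $\omega^2$, and any four normalized vectors have a noticeable least singular value. In particular, $1-\langle\hat u,\hat v\rangle$ is noticeable for $u\ne v$. Since distances and norms stay away from zero near $X$, (R1) holds for a suitable $K=\Gamma^{O(1)}$.

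*Three facts about one block.* Write $F_a(u)$ for the gradient of the block's distance $d(u,a)$ with respect to the features of $u$, and $F_A(u)$ for its average over $a\in A$. Let $p=1$ for a Euclidean block and $p=2$ for a cosine block. We claim that the following hold for some noticeable $\tau\le1$.

- **(F1)** Let $u,v\notin A$ be distinct, let $w\in A$ and let $\lambda\ge0$. Suppose that $\lambda=0$ or $d(v,w)\ge d(u,w)-\tau$. Then $\|F_A(u)\|\ge\tau$ or $\|F_A(v)+\lambda F_w(v)\|\ge\tau$.
- **(F2)** Let $v\notin C$. Among any $p$ points outside $C\cup\{v\}$, some point $z$ has $\|F_v(z)-F_C(z)\|\ge\tau$.
- **(F3)** For at most $p+1$ distinct points $a\ne v$ and any reals $c_a$, we have $\|\sum_ac_aF_a(v)\|\ge\tau\max_a|c_a|$.

In a Euclidean block, identify points with their features, so that $F_a(u)=(u-a)/\|u-a\|$. Then
$$\langle F_a(v)-F_a(u),v-u\rangle=(\|v-a\|+\|u-a\|)(1-\cos\angle uav)$$
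is noticeable for every $a\in A$, and hence so is its average. If $d(v,w)\ge d(u,w)-\tau$ and $2\sqrt m\,\tau\le\|v-u\|^2$, we also have
$$\langle F_w(v),v-u\rangle=\frac{\|v-w\|^2-\|u-w\|^2+\|v-u\|^2}{2\|v-w\|}\ge0 .$$
So $\langle F_A(v)+\lambda F_w(v)-F_A(u),v-u\rangle$ is noticeable, which gives (F1). For (F2), the inner product $\langle F_v(z)-F_C(z),F_v(z)\rangle$ is the average of $1-\cos\angle vzc$ over $c\in C$. Fact (F3) follows from the bound on sines.

In a cosine block, $F_a(u)=-\Pi_u\hat a/N_u$. Here $\Pi_u$ projects onto $\hat u^\perp$, and $N_u$ is the norm of the feature vector of $u$. Fact (F3) follows from the bound on singular values.

For (F2), let $y$ be $\hat v$ minus the average of $\hat c$ over $C$. Then $\langle y,\hat v\rangle$ is noticeable, and hence so is $\|y\|$. The two given points have directions separated by a noticeable angle of at most $\pi/2$. So $\|\Pi_zy\|$ is noticeable for one of them.

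For (F1), put $t=\langle\hat u,\hat v\rangle$ and $e=t\hat v-\hat u$. Then $e\perp\hat v$, $\|e\|\le1$, and
$$N_v\langle F_a(v),e\rangle=\langle\hat a,\hat u\rangle-t\langle\hat a,\hat v\rangle .$$
If $d(v,w)\ge d(u,w)-\tau$, then for $a=w$ this is at least $(1-t)\omega^2-\tau$, which is nonnegative for small noticeable $\tau$. Let $\mu$ be the average of $\hat a$ over $A$. Writing $\mu=\langle\mu,\hat u\rangle\hat u+\Pi_u\mu$, we get
$$N_v\langle F_A(v)+\lambda F_w(v),e\rangle\ \ge\ \langle\mu,\hat u\rangle(1-t^2)-\|\Pi_u\mu\|\ \ge\ \omega^2(1-t^2)-N_u\|F_A(u)\| .$$
This gives (F1).

*Verifying (R2).* We may assume $\alpha<1$. At least one merged cluster, say $B$, is not in the rival pair. For $v\in B$, the gradient of $g$ in block $j$ of $v$ is
$$\beta_j\Big[\frac{1-\alpha}{|B|}F_A(v)+\alpha\,\mathbf 1[v=b]\,F_a(v)\Big].$$
It suffices to find a marked point at which the gradient has norm at least $1-\alpha$ times a noticeable quantity. Except in the second case below, we use any block with $\beta_j\ge1/L\ge1/m$.

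1. Suppose $|B|\ge3$. Two marked points of $B$ differ from $b$. Apply (F1) to them with $\lambda=0$.

2. Suppose $B=\{u,b\}$. Since $g$ is active, $d_\beta(b,a)\ge d_\beta(u,a)$. Let $\pi$ be the total weight of the blocks in which $d_j(b,a)\ge d_j(u,a)-\tau$. Then $0\le\pi\sqrt m-(1-\pi)\tau$, so one of these blocks has noticeable weight. Apply (F1) in that block with $v=b$, $w=a$ and $\lambda=2\alpha/(1-\alpha)$.

3. Suppose $B=\{v\}$ and $|A|\le p+1$. The bracket is a convex combination of at most $p+1$ gradients, so (F3) applies.

4. Suppose $B=\{v\}$ and $|A|\ge p+2$. If $A$ is not in the rival pair, use the first case with $A$ and $B$ exchanged. Otherwise the rival pair is $\{A,C\}$. At most two points of $A$ are witnesses, so at least $p$ marked points $z\in A$ are not. The gradient at such a point is $\beta_j(1-\alpha)(F_v(z)-F_C(z))/|A|$, and (F2) applies.

*Verifying (R3).* In a block with $\beta_j\ge1/L$, the gradient at $a$ is either $\beta_jF_b(a)$ or $\beta_j(F_b(a)-F_{b'}(a))$ for some $b'\ne b$. Apply (F3). ∎

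### A.2 Finding Pivots

**Proof of Lemma 2.** Consider the main regime first. Say that a comparison *involves* the points of its merged and rival clusters. Run through the merge sequence. At a step with one of the $k$ comparisons, add one to the *load* of every involved point before performing the merge.

For a cluster $A$, mark $\min(4,|A|)$ points of least load. List their loads, and if $|A|<4$, repeat the largest until the list has four entries. Let $\Phi(A)$ be the sum of the list. The total of $\Phi$ over the current clusters starts at zero and is never negative. Each comparison raises all loads in at most four clusters by one, so it raises the total by at most 16.

Suppose that $A$ and $B$ merge, and let $M$ be the largest load of a marked point in either cluster. We claim that
$$\Phi(A\cup B)\le\Phi(A)+\Phi(B)-M .$$
If there are at least five marked points, discard one of load $M$. At least four remain, and the claim follows. Otherwise, all points of $A\cup B$ are marked. Say that $M$ occurs in $A$. Then $\Phi(A\cup B)$ equals $\Phi(A)-|B|M$ plus the total load of $B$, and the claim follows again.

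Therefore the values of $M$ at our $k$ steps sum to at most $16k$, and $M\le32$ at no fewer than $k/2$ of them. At each such step, (R2) provides a marked point with a partial derivative of absolute value at least $(1-\alpha)/K\ge\gamma$. Take this point as the pivot. It is involved in at most 31 earlier comparisons.

In the near-complete regime, say that a comparison involves only its witnesses. The $k$ pairs $\{a,b\}$ form a forest, since each joins two previously separate clusters. Root this forest and take the child endpoint of each edge as the pivot. These $k$ pivots are distinct, and there are at most $4k$ involvements in total. So at least $k/2$ pivots are involved in at most 8 comparisons. By (R3), each has a partial derivative of absolute value at least $\alpha/K\ge\gamma$.

In both regimes we now have at least $k/2$ candidate comparisons, and $\bar g$ depends only on the points that $g$ involves. Repeatedly select the latest remaining candidate, and delete the at most 31 earlier candidates that involve its pivot. This selects at least $k/64$ comparisons with the required properties. ∎

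### A.3 Counting Approximate Executions

We use one consequence of (R1) repeatedly. On a level-$i$ cube that meets $G$, each of the following varies by at most $2Ks_i=\eta_i$: a difference of two scores, a comparison $g$, and a partial derivative of $\bar g$.

**Lemma 4.** *Let $i\le I$, let $Q$ be a level-$i$ cube, and let $X'\in Q\cap G$. Let $g_1,\dots,g_k$ be comparisons active at $X'$, at distinct steps of one merge sequence. Then*
$$\Pr\big[X\in Q\text{ and }|g_t(X)|\le3\eta_{i+1}\text{ for all }t\big]\le K^{-20k}\Pr[X\in Q].$$

*Proof.* Assume $\Pr[X\in Q]>0$ and condition on $X\in Q$. The points remain independent. Apply Lemma 2 at $X'$.

In the near-complete regime, $|g-\bar g|\le(1-\alpha)\eta_i\le\eta_{i+1}$ on $Q$. So in both regimes, the event in question implies that $|\bar g|\le4\eta_{i+1}$ for every selected $g$.

Since $\eta_i\le2K/P\le\gamma/2$, the partial derivative given by Lemma 2 keeps its sign and has absolute value at least $\gamma/2$ throughout $Q$. On any line in that coordinate direction, the part of $Q$ where $|\bar g|\le4\eta_{i+1}$ therefore has length at most
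$$\frac{16\eta_{i+1}}{\gamma}=\frac{32Ks_i}{\gamma P}\le\frac{64K^2s_i}{P_0}.$$
The cell of the pivot is not thin. Hence, however the other points are fixed within their cells, the conditional probability that $|\bar g|\le4\eta_{i+1}$ is at most $K^7\cdot64K^2/P_0\le K^{-1289}$.

Integrate over the last pivot, on which none of the earlier selected functions depends, and continue backwards. The resulting bound is $K^{-1289k/64}\le K^{-20k}$. ∎

**Proof of Lemma 3.** In each level-$(i+1)$ cube $Q'$ that meets $G$, fix a representative $X'\in Q'\cap G$. Every sequence supported by $Q'$ is a $2\eta_{i+1}$-sequence at $X'$. Call a step of such a sequence *ambiguous* if, at $X'$, at least two pairs have score within $2\eta_{i+1}$ of the least score.

The $2\eta_{i+1}$-sequences at $X'$ form a tree that branches only at ambiguous steps, with at most $n^2$ children each time. So at most $n^{2(k-1)}$ of them have fewer than $k$ ambiguous steps. Summed over all $Q'$, these sequences contribute at most $K^{2(k-1)}$ to $Z_{i+1}$.

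Now fix a sequence $h$ and a level-$i$ cube $Q$. Suppose that a subcube $Q'\subseteq Q$ supports $h$, and that $h$ has at least $k$ ambiguous steps there. Then $Q$ also supports $h$. Moreover, there are comparisons $g_1,\dots,g_k$ at distinct steps of $h$ that are active at $X'$ and satisfy $|g_t(X')|\le2\eta_{i+1}$. It follows that $|g_t|\le3\eta_{i+1}$ on all of $Q'$.

Given $h$, a comparison is specified by a step, a rival pair and four witnesses. So there are at most $n^{7k}$ possible lists $g_1,\dots,g_k$. Apply Lemma 4 to each list that arises. The union of all these subcubes $Q'$ then has probability at most $K^{7k}K^{-20k}\Pr[X\in Q]$. Summing over all $Q$ and all sequences that $Q$ supports gives the term $K^{-13k}Z_i$.

Finally, suppose that $X\in G$ has two different $\eta_{i+1}$-sequences. Its level-$(i+1)$ cube supports both, and the first step at which they differ is ambiguous. So this cube is counted in the second term with $k=1$. ∎

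**Proof of Theorem 2.** Fix a point, a coordinate and a side length. The right-hand sides in the definition of a thin cell sum to at most $K^{-7}\phi$ over all cells. Since $2I+2\le K^2$,
$$\Pr[X\notin G]\le\delta_0+nm(2I+2)\phi K^{-7}\le\delta_0+K^{-2}.$$

Let $z=\max(1,Z_i)$ and apply Lemma 3 with $k=\lfloor\frac1{13}\log_Kz\rfloor+1$. This gives $Z_{i+1}\le z^{1/6}+1$. Since $Z_0\le K^{2n}$, induction gives $Z_i\le3K^{2n/6^i}$, and hence $Z_I\le3K$.

Put $\eta=2KP_0^{-2(I+2)}$. This is $K^{-O(\log n)}$, and it is at most $\eta_{I+1}$ in both regimes. For every $\theta$ we obtain
$$\Pr[X\in G\text{ and there are two }\eta\text{-sequences}]\le3K^{-12},\qquad\mathbb E\big[\mathbf 1_G\cdot\#\{\eta\text{-sequences}\}\big]\le3K .$$

On $G$, each score is Lipschitz in $\theta$ with constant $\Lambda+K\le2K$. So any sequence produced by a parameter within distance $r=\eta/(4K)$ of $\theta$ is an $\eta$-sequence for $\theta$. The first inequality now proves (a).

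For (b), choose an $r$-net $\mathcal N\subseteq\Theta$ with $|\mathcal N|\le(1+4/r)^{L+1}$. On $G$, every realized sequence is an $\eta$-sequence for some member of $\mathcal N$. By the second inequality and Markov's inequality, the probability that $X\in G$ and more than $3K^3|\mathcal N|=K^{O(L\log n)}$ sequences are realized is at most $K^{-2}$. ∎

## B Appendix for Efficient Algorithm Selection

**Proof of Theorem 3.** We apply Theorem 1 conditionally on the first stage of the distribution. Its radius $r$ depends only on $n,m,\phi,\Lambda$ and the failure probability. Given $r$, let $\mathcal N$ be an $r$-net of $\Theta$ as above. For $\theta\in\mathcal N$, let $b_\theta(S)$ indicate that the output on $S$ is not constant within distance $r$ of $\theta$. For every $\theta'$ in that ball,
$$|\ell_{\theta'}(S)-\ell_\theta(S)|\le b_\theta(S).\tag{1}$$

(a) Use failure probability $\epsilon/4$. Then $\mathbb E\,b_\theta\le\epsilon/4$ and $\log|\mathcal N|=O(L\log n\log(H/\epsilon))$. By Hoeffding's inequality, with probability at least $1-\delta$, the empirical means of $\ell_\theta$ and $b_\theta$ are within $\epsilon/4$ of their expectations for all $\theta\in\mathcal N$. By (1), the deviation at any $\theta'$ is then at most $\epsilon/2+\epsilon/4+\epsilon/4$.

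(b) Use failure probability $\delta/N$. Then with probability at least $1-\delta$, the instances have $U=(NH/\delta)^{O(L\log n)}$ realized sequences in total. We use the following result (Basu, Pollack and Roy, 2006, Chapter 13). Given $s$ polynomials of degree at most two in $p$ variables, one can list all their realizable sign patterns, with a sample point for each, in $(2s)^{O(p)}$ arithmetic operations.

After a given prefix of merges, the next merge is determined by the signs of $O(n^4)$ polynomials of degree at most two in $\theta$. These are the differences of pairwise distances, and the comparisons for all choices of witnesses.

Start with the polynomials that define $\Theta$, and with the empty prefix for each instance. In each of $n-1$ rounds, add the polynomials for all current prefixes and list the sign patterns that occur in $\Theta$. From these, read off the prefixes of the next length that occur. We use $O(n^5U+L)$ polynomials in total. Each final sign pattern determines all $N$ output trees, so we evaluate its loss and return a sample point of the best pattern.

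(c) Use failure probability $1/T$ and run exponential weights on $\mathcal N$. Its expected regret against the best member of $\mathcal N$ is at most $\sqrt{(T/2)\ln|\mathcal N|}$ (Cesa-Bianchi and Lugosi, 2006). Given the earlier rounds, $b_\theta(S_t)$ has mean at most $1/T$. Therefore
$$\mathbb E\max_{\theta\in\mathcal N}\sum_tb_\theta(S_t)\le\ln\sum_{\theta\in\mathcal N}\mathbb E\,e^{\sum_tb_\theta(S_t)}\le\ln|\mathcal N|+2 .$$
By (1), the expected regret against $\Theta$ is at most the sum of these two bounds. It is also at most $T$, and the claim follows. ∎

## C Appendix for A Matching Lower Bound

### C.1 The Instance

Let $J=\lfloor\log_8(n/2)\rfloor$ and $\nu_j=2^{2J-j}$. Take a complete binary tree of height $J$. Each leaf has a *group* of $\nu_0$ points. Each node of height $j<J$ has $\nu_j/4$ *left guards* and $\nu_j/4$ *right guards*. This uses at most $2\cdot8^J$ points, and the remaining points are padding. Number the points with the left guards first, then the groups in leaf order, then the right guards, and then the padding.

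The features are
$$x_u=\frac u{n+1}+\xi_u,\qquad y_u=\frac u{n+1}+\zeta_u .$$
The $\xi_u$ and $\zeta_u$ are independent centered Gaussians of standard deviation $\sigma=n^{-3}$, each conditioned to have absolute value at most $n^{-2}$. These features are $O(n^3)$-smooth.

Both features increase with $u$, with gaps of at least $1/(2n)$. So both distances are linear near $X$, and (R1) holds. For (R2), take a merged cluster $B$ outside the rival pair, any point of $B$, and a feature whose weight $w$ is at least $1/2$. The partial derivative of the comparison is $w(i/|A|+\varepsilon)/|B|$ for some integer $i$. Its absolute value is at least $1/(4n^2)$. Condition (R3) is vacuous. Thus $X$ is always $O(n^3)$-regular.

Put $\lambda=2^{-J/4}$ and $W_j=8n^{-2}(32\lambda)^j$. For $0\le j<J$, we give each point $u$ a *dither* $t_u^j$. If $u$ is in the leftmost group below a node of height $j$, then $t_u^j$ is uniform in $[-W_j,W_j]$, independently of everything else. Otherwise $t_u^j=0$. The dithers will be fixed at the end of the proof. Write
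$$z_u=(1-\beta)\xi_u+\beta\zeta_u,\qquad z_u^j=z_u+t_u^0+\dots+t_u^j,\qquad z_u^{-1}=z_u .$$

A pair of points is *linked at level $j$* in three cases, each with its own label.

- Label $3j$: a left guard of a node of height $j$, and a group point below that node.
- Label $3j+1$: a right guard of a node of height $j$, and a group point below that node.
- Label $3j+2$: two group points, one below each of two sibling nodes of height $j$.

For $u<v$, define $\rho(u,v)$ so that the combined distance $\rho+(1-\beta)d_1+\beta d_2$ equals
$$\begin{cases}2n^4+10\cdot\text{label}+(1+\varepsilon)z_v^j-(1-\varepsilon)z_u^j&\text{if the pair is linked at level }j,\\[2pt]3n^4+(1+\varepsilon)z_v-(1-\varepsilon)z_u&\text{if it is not linked.}\end{cases}\tag{2}$$
Since $d_1(u,v)=(1+\varepsilon)x_v-(1-\varepsilon)x_u$, and likewise for $d_2$, the resulting $\rho$ depends on neither the noise nor $\beta$. Its values lie in $[2n^4-3,\,3n^4+3]$, so it is a metric.

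### C.2 The Execution

An *item* at a node is a cluster that consists of exactly one point from each group below that node. For an item $A$ of height $j$, define its *value* and, if $j<J$, its *dithered value* by
$$V(A)=\sum_{u\in A}z_u^{j-1},\qquad\tilde V(A)=\sum_{u\in A}z_u^j .$$
These differ by exactly one uniform dither. If $A$ and $B$ are items at sibling nodes, then $V(A\cup B)=\tilde V(A)+\tilde V(B)$.

**Lemma 5.** *Average linkage begins by carrying out the following process for $j=0,\dots,J-1$. Each node of height $j$ has $\nu_j$ items, ranked by increasing $\tilde V$. The lowest quarter merge with left guards, and the highest quarter merge with right guards. Then, for $\nu_j/4<r\le3\nu_j/4$, the item of rank $r$ at a right sibling merges with the item of rank $\nu_j+1-r$ at the left sibling. The resulting set of items at the root can be read from the output tree.*

*Proof.* For large $n$, the terms of (2) that contain $z$ total less than 1 in absolute value. Two clusters with an unlinked pair between them therefore have score at least $2n^4+n^2-1$. This exceeds the score of any *fully linked* pair of clusters, meaning one for which all pairs between the two clusters are linked.

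Inductively, every cluster is an item, an unused guard, a padding point, or a *discarded* cluster, which consists of an item and one guard of its node. A discarded cluster is fully linked to no other cluster. Indeed, a cluster fully linked to its guard consists of group points below the same node, and so it shares a group with the item. Two items at equal or nested nodes also share a group.

The only fully linked pairs are thus two items in disjoint subtrees, or an unused guard and an item at or below its node. Within each such pair of clusters, all point pairs have the same label. The algorithm therefore exhausts the labels in increasing order.

At label $3j$, the score of an item $A$ with a given left guard increases with $\tilde V(A)$. So the left guards take the lowest quarter. At label $3j+1$, the right guards similarly take the highest quarter. At label $3j+2$, the score of a left item $A$ and a right item $B$ is a constant plus
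$$2^{-j}\big[(1+\varepsilon)\tilde V(B)-(1-\varepsilon)\tilde V(A)\big].$$
So the highest remaining left item merges with the lowest remaining right item. This leaves $\nu_{j+1}$ items at the parent and completes the induction.

After level $J-1$, only root items, discarded clusters and padding points remain. Any later cluster contains a guard, a padding point, or two points of one group. So the root items are exactly the clusters of the output tree that consist of one point from each group. ∎

The process in Lemma 5 makes sense for any vector $z$ and any dithers. Ties among dithered values have probability zero. Say that the process *succeeds* if the values of the root items lie in an interval of length $W_J/4$.

**Lemma 6.** *Fix any $z$ with $\|z\|_\infty\le n^{-2}$. The process succeeds with probability at least $1-2n\exp(-2^{J/2})$ over the dithers.*

*Proof.* We show by induction that the values at each node of height $j$ lie in an interval of length $W_j/4$. This holds for $j=0$.

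Condition on the dithers of all levels below $j$. This fixes the items of height $j$ and their values. Consider one node, write $W=W_j$ and $\nu=\nu_j$, and let $\bar V$ be the mean value of its items. If $|t-\bar V|\le3W/4$, then every item has $|t-V(A)|\le W$. Hence
$$\mathbb E\,\#\{A:\tilde V(A)\le t\}=\sum_A\frac{t-V(A)+W}{2W}=\nu\,\frac{t-\bar V+W}{2W}.$$
The right side depends on the values only through their mean. This is the purpose of the dither.

For $\nu/4<r\le3\nu/4$, apply this at $t=\bar V+W(2r/\nu-1)\pm2\lambda W$, which is allowed once $\lambda\le1/8$. The expected counts are $r\pm\lambda\nu$. By Hoeffding's inequality, the dithered value of rank $r$ is within $2\lambda W$ of $\bar V+W(2r/\nu-1)$, except with probability $2e^{-2\lambda^2\nu}\le2\exp(-2^{J/2})$.

Suppose that this holds for all such ranks at two siblings. Adding the estimates for ranks $r$ and $\nu+1-r$ shows that every item at the parent has value within $4\lambda W$ of
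$$\bar V_{\rm left}+\bar V_{\rm right}+2W/\nu .$$
These values lie in an interval of length $8\lambda W=W_{j+1}/4$. There are at most $n$ relevant pairs of a node and a rank, so a union bound completes the proof. ∎

### C.3 Counting Trees

**Proof of Theorem 4.** Let $T=2^{\lfloor J^2/16\rfloor}=n^{\Omega(\log n)}$, and consider the parameters $\beta\in\{1/T,2/T,\dots,1\}$. For the moment, let $\xi$ and $\zeta$ be unconditioned Gaussians, and run the process of Lemma 5 on $z(\beta)$ for each parameter.

Let $\mathcal E$ be the event that all noise coordinates have absolute value at most $n^{-2}$. It has probability $1-o(1)$. By Lemma 6, given $\mathcal E$, all $T$ processes succeed except with probability $2nT\exp(-2^{J/2})=o(1)$.

Fix two parameters $\beta\ne\beta'$ in the grid. Condition on the dithers and on $z(\beta)$. This determines the root items for $\beta$. Let $A$ and $A'$ be two of them. Under this conditioning, the variables $z_u(\beta')$ are independent Gaussians with variance
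$$\frac{\sigma^2(\beta-\beta')^2}{(1-\beta)^2+\beta^2}\ge\frac{\sigma^2}{T^2}.$$
So the difference $V(A)-V(A')$, evaluated at $\beta'$, is Gaussian with standard deviation at least $\sigma/T$. It has absolute value at most $W_J/4$ with probability at most $TW_J/\sigma$. But it must be this small if the process for $\beta'$ succeeds and has the same root items as the process for $\beta$.

Summing over all pairs of parameters gives a probability of at most
$$T^3W_J/\sigma\le2^{3J^2/16}\cdot8n\cdot32^J\cdot2^{-J^2/4}=2^{-J^2/16+O(J)}=o(1).$$
Thus, with probability $1-o(1)$, the $T$ sets of root items are all different. This remains true after conditioning on $\mathcal E$, which gives the actual feature distribution. By Lemma 5, the $T$ output trees are then all different.

Finally, by averaging, some fixed choice of the dithers achieves probability $1-o(1)$ over the features alone. This choice defines $\rho$. ∎
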